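\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Zero--One Law for Diameter-Free Dynamic Regret\\ against Bounded Linear Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online prediction against all linear predictors whose values on the observed features are bounded, with no restriction on their weights. \citet{bhw} stated a dynamic regret bound that is independent of the diameter of this benchmark. That statement fails in general, and we determine what is true for \emph{every} feature set with an intercept. Only two things can happen. Either the minimax squared-error regret equals $T$ at every horizon $T$, so that nothing improves on predicting zero, or there is a diameter-free dynamic regret bound $\tilde O(T^{1/3}(1+V)^{2/3})$, which is optimal for all path variations $1\le V\le T$. In particular, no static regret exponent lies strictly between $1/3$ and $1$. We show that the exponent $1/3$ occurs.

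For path-connected feature sets we give a geometric criterion that decides between the two cases. The static regret is $\Theta(\log T)$ if the set has finite crossing number with respect to hyperplanes, and is $T$ otherwise. Thus polynomials of any fixed degree in one variable can be learned with logarithmic regret and no bound on inputs or coefficients, while no feature set containing a two-dimensional patch can be learned at all. We also prove a logarithmic-or-linear dichotomy for every scale-invariant feature set, and derive consequences for adaptive least squares and online Kernel Ridge Regression.
\end{abstract}

\section{Introduction}\label{sec:intro}

In online linear prediction, a learner sees a feature vector $v_t$ from a set $\cX\subseteq\R^d$, predicts a number $\hat y_t$, and pays $\ell_t(\hat y_t)$. Write $w(v)=\langle w,v\rangle$. The \emph{dynamic regret} \citep{zinkevich} against predictors $w_1,\dots,w_T$ is
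\[
\sum_{t=1}^T \ell_t(\hat y_t)-\ell_t(w_t(v_t)),
\]
and the static regret is the case of a constant sequence. Standard bounds on both grow with the norm of the comparators. That norm depends on how the features are parametrized, and it can be enormous for a predictor whose outputs are moderate. For this reason \citet{luo}, following \citet{ross}, considered the benchmark of \emph{bounded linear predictors},
\[
\cK=\{w\in\R^d: |w(v_t)|\le 1\text{ for all } t\le T\}.
\]

\citet[Section 5.1]{bhw} took up dynamic regret against $\cK$. For exp-concave losses they stated that a Strongly Adaptive (SA) method attains $\tilde O(d\sqrt{TV_T}\vee d^2)$, whatever the diameter of $\cK$.\footnote{Here $V_T$ is the path variation of the comparators, $a\vee b=\max\{a,b\}$, and $\tilde O$ suppresses powers of $\log T$.} Their argument uses a static bound of \citet{luo}. That bound contains the logarithm of an inverse eigenvalue determined by the data, and this term cannot be dropped. Already for $\cX=\{1\}\times[0,1]^2$ and squared loss, every learner has static regret $T$ against $\cK$ (Corollary~\ref{cor:examples}).

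This leaves the underlying question unanswered: \emph{for which features is diameter-free learning possible, and at what rate?} To our knowledge the answer was known only for static regret with $\cX=\R^d$, where \citet{chen} showed that regret against all of $\R^d$ is logarithmic for $d=1$ and linear for $d\ge2$. Features usually come from a feature map, however, and fill a small part of $\R^d$.

We answer the question for all feature sets with an \emph{intercept}, meaning that some $w$ equals $1$ on all of $\cX$. Let $R_T(\cX,V)$ be the minimax dynamic regret against $\cK$ with squared loss, labels in $[-1,1]$ and path variation at most $V$. Predicting zero shows that $R_T(\cX,V)\le T$. We prove that either
\[
R_T(\cX,V)=T\quad\text{for all } T \text{ and } V,
\]
or
\[
R_T(\cX,V)=\tilde\Theta\big(T^{1/3}V^{2/3}\big)\quad\text{for all } 1\le V\le T .
\]
So an arbitrarily small improvement over the trivial forecaster, at a single horizon, implies the same dynamic rate as for tracking one bounded scalar. The contributions are as follows.

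\begin{itemize}
\item We prove this zero--one law with no assumption on $\cX$ beyond the intercept (Theorem~\ref{thm:main}). The upper bound holds for all Lipschitz exp-concave losses, on every time interval, and without knowledge of $V$. For static regret it gives a gap between $\tilde O(T^{1/3})$ and $T$, and the exponent $1/3$ is sharp (Theorem~\ref{thm:third}).

\item For path-connected $\cX$ we show that the good case holds exactly when $\cX$ has finite \emph{crossing number}, and that static regret is then logarithmic (Theorem~\ref{thm:conn}). This covers every continuous feature map with an intercept on a cube or a Euclidean space.

\item For feature sets that are closed under rescaling, we show that static regret is $O(\log T)$ or $\Omega(T)$ (Theorem~\ref{thm:cone}). In the logarithmic cases we also remove the log-determinant from the usual bounds for online regression and for least squares with an adaptive design (Corollary~\ref{cor:ls}).
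\end{itemize}

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} contains the two main theorems, Section~\ref{sec:ext} the extensions, and Section~\ref{sec:lb} the example with exponent $1/3$. Proofs not given in the text are in the Appendix.

\section{Related Work}\label{sec:lit}

SA methods control regret on every interval \citep{hs,daniely}. On bounded domains, the optimal dynamic rate for curved losses is $\tilde\Theta(T^{1/3}V_T^{2/3})$ \citep{bw19,bw21}. \citet{wzz} and \citet{wang} obtain it on general convex domains by reductions to interval and switching regret, and \citet{li} determine its dependence on the dimension. These bounds need a bound on the comparator norm, so they do not apply to $\cK$.

For squared loss, the forecaster of \citet{vovk} and \citet{aw} has regret bounded by a norm penalty plus a log-determinant. Its kernel version KAWV \citep{jezequel} and clipped Kernel Ridge Regression (KRR) \citep{zk} have bounds of the same form. \citet{gaillard} obtain $O(d\log T)$ regret against all of $\R^d$ when the features are known in advance, and ask whether such a doubly uniform bound is possible online. The dichotomy of \citet{chen} between $d=1$ and $d\ge2$ answers that question and relates it to self-normalized martingales. It is the closest result to ours. Our theorems show that for general feature sets the ambient dimension does not decide the matter, and that intermediate rates exist.

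Several of our tools are standard. The passage from mistake trees to finite sets of experts is due to \citet{littlestone} and \citet{bps}. Chaining for online regression is due to \citet{rs}, and we use the algorithmic form of \citet{gg}. Lemma~\ref{lem:eluder} is a version of the eluder dimension bound of \citet{rvr}. The Ramsey lemma for trees appears in \citet{almm}, and spanning paths with few crossings come from range searching \citep{cw}. Since a predictor competes only on sequences where it stays bounded, our benchmark is a real-valued analogue of a partial concept class \citep{ahhm}. The obstruction in two dimensions is reminiscent of the theorem of \citet{mairhuber} on Haar systems.

\section{Preliminaries}\label{sec:prelim}

The learner knows the nonempty set $\cX$ and the horizon $T$, and plays the game in Fig.~\ref{fig:protocol}. Asymptotic bounds are for $T\ge2$.

\begin{figure}[h!]
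\centering
\fbox{\begin{minipage}{13cm}
For $t=1,\dots,T$:
\begin{enumerate}
\item The adversary shows $v_t\in\cX$.
\item The learner outputs $\hat y_t\in[-1,1]$.
\item The adversary shows $\ell_t:[-1,1]\to\R$, and the learner pays $\ell_t(\hat y_t)$.
\end{enumerate}
\end{minipage}}
\caption{The prediction protocol. As in \citet{luo} and \citet{bhw}, the learner sees $v_t$ before it acts.}
\label{fig:protocol}
\end{figure}

\begin{assumption}\label{as:loss}
Each $\ell_t$ is $G$-Lipschitz, and $\exp(-\alpha\ell_t)$ is concave.
\end{assumption}

All upper bounds use Assumption~\ref{as:loss}, and $O(\cdot)$ hides $G$ and $\alpha$. The notation $O_\cX(\cdot)$ also hides a constant depending on $\cX$. All lower bounds use the squared loss $\ell_t(z)=(z-y_t)^2$ with $|y_t|\le1$, for which $G=4$ and $\alpha=1/8$.

For an interval $I$ of rounds, put $\|w\|_I=\max_{t\in I}|w(v_t)|$. A sequence $(w_t)_{t\in I}$ is \emph{admissible} if $\|w_t\|_I\le1$ for all $t\in I$. Its path variation and the regret against it are
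\[
V_I=\sum_{t-1,\,t\in I}\|w_t-w_{t-1}\|_I,\qquad
\Reg_I=\sum_{t\in I}\ell_t(\hat y_t)-\ell_t(w_t(v_t)).
\]
Neither depends on the parametrization. Moreover $V_I$ is at most $\max_t\|v_t\|_2$ times the Euclidean path variation, so our upper bounds also apply to that measure. Formally, $R_T(\cX,V)$ is the minimax value of $\Reg_{[T]}$ for squared loss over admissible sequences with $V_{[T]}\le V$. We write $R_T(\cX)=R_T(\cX,0)$.

We use two known aggregation results.

\begin{proposition}[\citealp{cbl,hs}]\label{prop:flh}
For $\alpha$-exp-concave losses, exponential weights over $N$ learners has regret at most $\alpha^{-1}\log N$ against each of them. Follow-the-Leading-History (FLH) with learning rate $\alpha$ has regret $O(\alpha^{-1}\log T)$ on every interval $[r,s]\subseteq[T]$ against the base learner started at time $r$.
\end{proposition}

\begin{definition}
An \emph{expert} maps each feature history $(v_1,\dots,v_t)$ to a prediction in $[-1,1]$. A set of experts is an \emph{$\eps$-cover with budget $V$} if the following holds. For every $n\le T$, all $v_1,\dots,v_n\in\cX$, and every admissible sequence with $V_{[n]}\le V$, some expert is within $\eps$ of $w_t(v_t)$ at all $t\le n$. Let $H_V(\eps)$ be the logarithm of the smallest size of such a cover, and let $H=H_0$.
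\end{definition}

\begin{lemma}\label{lem:chain}
Let $A_0\ge\log 2T$, $A_1\ge0$ and $A_2>0$. Suppose that $H_V(\eps)\le A_0+(A_1+A_2V)/\eps$ for all $V\ge0$ and $\eps\in[\frac1{2T},1]$. Then FLH with suitable base learners guarantees, for every interval $I$ and every admissible sequence,
\[
\Reg_I=O\big(A_0+|I|^{1/3}(A_1+A_2V_I)^{2/3}\big).
\]
\end{lemma}

\begin{definition}
An \emph{$(\eps,\delta)$-tree of depth $n$} is a complete binary tree with $n$ levels of internal nodes, marked as follows. Each internal node carries a feature in $\cX$. Its two outgoing edges carry labels in $[-1,1]$ that differ by at least $\eps$. Each leaf carries a predictor $w$ such that $|w(v)-y|\le\delta$ for every feature $v$ and outgoing label $y$ on the path to that leaf.
\end{definition}

The predictor at a leaf may be arbitrarily large on features off its own path. In a $(2,\delta)$-tree all labels are $\pm1$.

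\begin{lemma}\label{lem:tree}
Let $\eps>0$ and $0<\delta\le1$.
\begin{enumerate}
\item If there is an $(\eps,\delta)$-tree of depth $T$, then $R_T(\cX)\ge(\eps^2/4-4\delta^2)T$.
\item If $\delta\le\eps$ and there is no $(\eps,\delta)$-tree of depth $n$, then $H(2\eps)\le n\log(3T/\delta)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:eluder}
Let $\eps,\Lambda>0$ and $0<\delta\le\eps^2/(4d\Lambda)$. There are no $u_1,\dots,u_{2d},v_1,\dots,v_{2d}\in\R^d$ with
\[
|u_i(v_j)|\le\Lambda\ \text{ for all } i,j,\qquad
|u_i(v_j)|\le\delta\ \text{ for } j<i,\qquad
|u_i(v_i)|\ge\eps\ \text{ for all } i.
\]
\end{lemma}

\section{Dynamic regret for arbitrary and for connected feature sets}\label{sec:main}

\subsection{Arbitrary feature sets}

\begin{theorem}\label{thm:main}
Let $\cX\subseteq\R^d$ be any set with an intercept. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] $R_T(\cX,V)=T$ for all $T\ge1$ and $V\ge0$.
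\item[(b)] For every $T\ge2$, FLH with suitable base learners guarantees
\[
\Reg_I=O_\cX\big(|I|^{1/3}(1+V_I)^{2/3}\log^2T\big)
\]
for every interval $I$ and every admissible sequence.
\end{enumerate}
In both cases $R_T(\cX,V)\ge T^{1/3}V^{2/3}/20$ for $T^{-1/2}\le V\le T$.
\end{theorem}

The proof rests on two lemmas. The first says that learnability at one coarse scale forces learnability at every fine scale $\eps$, at a price of only $1/\eps$. The reason is that $[-1,1]$ has only $O(1/\eps)$ essentially different places for a gap of length at least $\eps$. A deep tree must use one place many times, and the intercept lets us magnify that place.

\begin{lemma}\label{lem:boost}
Suppose that $\cX$ has an intercept and has no $(2,\eta)$-tree of depth $m$, where $0<\eta\le1$. Then there is $A=A(m,\eta)\ge1$ such that $H(\eps)\le(A/\eps)\log(2T/\eps)$ for all $T$ and all $\eps\in(0,1]$.
\end{lemma}

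The second lemma passes from fixed to moving comparators. Its first part divides time into bins of small variation, as \citet{bhw} do. Combined with Lemma~\ref{lem:boost}, this would give entropy of order $V/\eps^2$. Binning at all scales at once recovers the order $V/\eps$.

\begin{lemma}\label{lem:dyn}
For every $\cX$ and $V\ge0$:
\begin{enumerate}
\item $H_V(2\eps)\le(1+V/\eps)\,(H(\eps)+\log 2T)$ for all $\eps>0$.
\item If $A\ge1$ and $H(\eps)\le(A/\eps)\log(2T/\eps)$ for all $\eps\in(0,1]$, then
$H_V(\eps)=O(A(1+V)\eps^{-1}\log^3T)$ for all $\eps\in[\frac1{2T},1]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that for every $\eta\in(0,1]$ there are $(2,\eta)$-trees of every depth. Lemma~\ref{lem:tree} gives $R_T(\cX)\ge(1-4\eta^2)T$, and letting $\eta\to0$ proves (a). Otherwise Lemmas~\ref{lem:boost} and~\ref{lem:dyn} apply. Lemma~\ref{lem:chain} with $A_0=\log2T$ and $A_1=A_2=O_\cX(\log^3T)$ then proves (b). The two cases exclude each other because (b) gives $R_T(\cX)=o(T)$.

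The lower bound is the usual block argument. Take $N$ rounds with labels $y_t=\mu+\xi_t$, where $|\mu|\le1/2$ and the $\xi_t$ are independent and uniform on $\{\pm1/2\}$. Every learner has expected loss at least $N/4$. Consider a comparator that predicts $\mu+\Delta$ throughout, where $\Delta$ has the sign of $\sum_t\xi_t$ and $\Delta_-\le|\Delta|\le\Delta_+$. Its loss is $N/4-2|\Delta|\,|\sum_t\xi_t|+N\Delta^2$. Khintchine's inequality gives $\mathbb E|\sum_t\xi_t|\ge\frac12\sqrt{N/2}$, so the expected regret on the block is at least
\begin{equation}\label{eq:block}
\Delta_-\sqrt{N/2}-N\Delta_+^2 .
\end{equation}
Split $[T]$ into $n=\lfloor(TV^2)^{1/3}\rfloor$ blocks, each of length at least $T/(2n)$. On a block of length $N$ take $\mu=0$ and $|\Delta|=1/(4\sqrt N)$. The path variation is at most $2n\cdot\frac14\sqrt{2n/T}\le V$. By \eqref{eq:block} each block contributes more than $1/10$, and $n\ge\frac12(TV^2)^{1/3}$.
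\end{proof}

\subsection{Connected feature sets}

We now decide which case holds, in terms of the geometry of $\cX$.

\begin{definition}
An ordering $x_1,\dots,x_n$ of a finite set \emph{crosses} a halfspace $\{x:w(x)>b\}$ at position $i$ if exactly one of $x_i,x_{i+1}$ lies in the halfspace. The \emph{crossing number} $k(\cX)$ is the least $k$ such that every finite subset of $\cX$ has an ordering that crosses every open halfspace at most $k$ times. If there is no such $k$, then $k(\cX)=\infty$.
\end{definition}

\begin{theorem}\label{thm:conn}
Let $\cX\subseteq\R^d$ and $k=k(\cX)$.
\begin{enumerate}
\item Suppose $k<\infty$, and put $L=(k+1)d\log(2dT)$. Then FLH with suitable base learners guarantees
\begin{equation}\label{eq:fast}
\Reg_I=O\big(L+|I|^{1/3}(LV_I)^{2/3}\big)
\end{equation}
for every interval $I$ and every admissible sequence.
\item Suppose $k=\infty$, and that $\cX$ is path-connected and has an intercept. Then $R_T(\cX)=T$ for all $T$.
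\end{enumerate}
Hence a path-connected set with an intercept has $R_T(\cX)=\Theta_\cX(\log T)$ if $k<\infty$, and $R_T(\cX)=T$ otherwise.
\end{theorem}

Lemma~\ref{lem:eluder} would limit a consistent learner to $O(d)$ mistakes, provided that its hypotheses stayed bounded on \emph{future} features. A finite crossing number lets us arrange this with little advice, by preferring the hypothesis that stays bounded longest along the ordering.

\begin{lemma}\label{lem:cross}
If $k=k(\cX)<\infty$, then $H(\eps)=O((k+1)d\log(2dT/\eps))$ for all $\eps\in(0,1]$.
\end{lemma}

For the converse, call $a\in\cX$ an \emph{exit point} of $w$ if there is a continuous path $\pi:[0,1]\to\cX$ with $\pi(0)=a$, $w(a)=0$ and $w(\pi(s))>0$ for $s>0$. Near each exit point, a large multiple of $w$ sweeps through a long range of values while all other predictors barely move. The adversary uses this to cancel whatever the learner has found out so far.

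\begin{lemma}\label{lem:euler}
If $\cX$ is path-connected, has an intercept and has $k(\cX)=\infty$, then for every $N$ some predictor has at least $N$ exit points.
\end{lemma}

\begin{lemma}\label{lem:exit}
Suppose that $\cX$ has an intercept and that for every $N$ some predictor has at least $N$ exit points. Then for every $\eta>0$ there are $(2,\eta)$-trees of every depth.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
If $k<\infty$, Lemma~\ref{lem:cross} and the first part of Lemma~\ref{lem:dyn} give $H_V(\eps)=O(L+LV/\eps)$ for $\eps\in[\frac1{2T},1]$. Lemma~\ref{lem:chain} with $A_1=0$ yields \eqref{eq:fast}. The second statement follows from Lemmas~\ref{lem:euler}, \ref{lem:exit} and~\ref{lem:tree} on letting $\eta\to0$. Finally, the constant predictors alone force regret $\Omega(\log T)$ \citep{vovk}.
\end{proof}

\begin{corollary}\label{cor:examples}
\leavevmode
\begin{enumerate}
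\item For $\cX=\{(1,s,\dots,s^q):s\in\R\}$ with $q\ge1$, the bound \eqref{eq:fast} holds with $L=O(q^2\log(qT))$.
\item If $\cX$ has an intercept and contains a homeomorphic copy of a square, then $R_T(\cX)=T$.
\item For $\cX=\{(1,s,\sin s):s\in\R\}$, we have $R_T(\cX)=T$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, ordering by $s$ shows that $k\le q$. In the second, take two interior points $p,p'$ of the square and a predictor with $w(p)>0>w(p')$. The points are joined by infinitely many paths that meet only at their ends, and each path contains an exit point of $w$. In the third case, the last coordinate has infinitely many exit points. Lemmas~\ref{lem:exit} and~\ref{lem:tree} finish both arguments.
\end{proof}

The first part extends, with the corresponding $k$ and $d$, to any map of one real variable with boundedly many sign changes. Examples are trigonometric polynomials, splines with fixed knots, and the hidden layers of a ReLU network with scalar input.

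\begin{remark}\label{rem:runtime}
The learners need no bound on $V_I$, on the features or on the weights. They are not computationally efficient, since they aggregate over covers. For infinite $\cX$, the covers in Lemma~\ref{lem:cross} are obtained by compactness.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Features of unknown scale}

Call $\cX$ a \emph{cone} if $\lambda v\in\cX$ whenever $v\in\cX$ and $\lambda>0$. No convexity is assumed. A cone describes features whose possible directions are known but whose magnitudes are not. It has no intercept, so Lemma~\ref{lem:boost} is unavailable. We magnify small gaps by rescaling the features instead.

\begin{theorem}\label{thm:cone}
For every cone $\cX\subseteq\R^d$, exactly one of the following holds.
\begin{enumerate}
\item[(a)] There are $(1,1/8)$-trees of every depth, and $R_T(\cX)\ge3T/16$ for all $T$.
\item[(b)] We have $H(\eps)=O_\cX(\log(2T/\eps))$ for $\eps\in(0,1]$, and \eqref{eq:fast} holds with $L=O_\cX(\log T)$.
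\end{enumerate}
\end{theorem}

\subsection{Unrestricted predictors, least squares and online KRR}

In the logarithmic cases, even the restriction to $\cK$ can be removed for squared loss. The same covers control the self-normalized quantity that governs least squares with an adaptive design, which is usually bounded by a log-determinant \citep{lw,aps}.

\begin{corollary}\label{cor:ls}
Suppose that $k(\cX)<\infty$, or that $\cX$ is a cone in case (b) of Theorem~\ref{thm:cone}.
\begin{enumerate}
\item For squared loss, some learner has regret $O_\cX(\log T)$ against all $w\in\R^d$.
\item Let $\xi_1,\dots,\xi_T$ be independent uniform signs, and let $v_t\in\cX$ be any function of $\xi_1,\dots,\xi_{t-1}$. Then, with probability at least $1-p$,
\[
Q_T:=\Big(\sum_t\xi_tv_t\Big)^{\!\top}\Big(\sum_tv_tv_t^\top\Big)^{\!\dagger}\Big(\sum_t\xi_tv_t\Big)=O_\cX(\log T)+O(\log(1/p)).
\]
\end{enumerate}
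In contrast, in case (a) of Theorem~\ref{thm:main}, for every $\eta\in(0,1]$ some such design has $Q_T\ge(1-\eta^2)T$ surely.
\end{corollary}

The \emph{penalized regret} with parameter $a>0$ is the regret against $\inf_w\{\sum_t(w(v_t)-y_t)^2+a\|w\|_2^2\}$. By Corollary~\ref{cor:ls}, for a polynomial kernel on the line, one learner has penalized regret $O(\log T)$ for all $a$ at once. The standard algorithms are far from this, even for degree one.

\begin{proposition}\label{prop:krr}
Consider the kernel $1+ss'$ on $[0,1]$ and fix $T$. For both clipped KRR and KAWV run with parameter $a$, the worst-case penalized regret has $\liminf$ at least $T-2$ as $a\to0$.
\end{proposition}

So with labels in a fixed range, these algorithms are not near minimax uniformly in $a$. This is consistent with the lower bound of \citet[Section 6]{bhw}, whose label range grows as $a\to0$.

\section{A lower bound for static regret}\label{sec:lb}

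Theorems~\ref{thm:conn} and~\ref{thm:cone} might suggest that static regret is always logarithmic or linear. It is not, and the gap in Theorem~\ref{thm:main} cannot be widened.

\begin{theorem}\label{thm:third}
There is a countable set $\cX\subseteq\R^3$ with an intercept such that $R_T(\cX)=\Omega(T^{1/3})$ and $R_T(\cX)=O(T^{1/3}\log^2T)$.
\end{theorem}

The set is a tree in which every level uses a new place on the label axis, which is the extreme case for Lemma~\ref{lem:boost}. Number the nodes of the infinite binary tree by $i=1,2,\dots$, so that $i$ has children $2i$ and $2i+1$. Let $j_i=\lfloor\log_2i\rfloor$ be the depth of $i$, and let $M_i=2^{10^i}$. For an infinite branch $\sigma$, let $\theta_\sigma$ be the sum of $1/M_a$ over the nodes $a$ at which $\sigma$ turns right. Let $\theta_i$ be this value for the branch that goes to $i$ and then always turns left. Define
\[
\cX=\{x_i:i\ge1\},\qquad x_i=(1,\ M_i,\ j_i-M_i\theta_i).
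\]
The predictor $w=(b,c\theta,c)$ takes the values
\begin{equation}\label{eq:value}
w(x_i)=b+c\,\big(j_i+M_i(\theta-\theta_i)\big).
\end{equation}
Since $\sum_{a'>a}1/M_{a'}\le10^{-3}/M_a$, we have two facts.
\begin{itemize}
\item[(F1)] If $i$ is on $\sigma$, then $M_i(\theta_\sigma-\theta_i)$ lies in $[0,0.001]$ or in $[1,1.001]$, according to whether $\sigma$ turns left or right at $i$.
\item[(F2)] If $i$ is not on $\sigma$, and $a$ is its last ancestor on $\sigma$, then $\frac12\le M_a|\theta_\sigma-\theta_i|\le2$.
\end{itemize}

\begin{lemma}\label{lem:example}
For this set, the depth of $(2,1/8)$-trees is bounded.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
By Lemma~\ref{lem:example} and the proof of Theorem~\ref{thm:main}, case (b) of that theorem holds. This gives the upper bound.

For the lower bound, split $[T]$ into $n=\lceil T^{1/3}\rceil$ blocks with lengths $N=(1+o(1))n^2$. The adversary starts at the root. In block $j=0,\dots,n-1$ it repeats the feature of its current node, which has depth $j$, and draws labels as in \eqref{eq:block} with $\mu=(j+\frac12)/(4n)$. It then moves right if $\sum_t\xi_t\ge0$ on the block, and left otherwise.

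Let $\sigma$ extend the resulting path, and put $w=(0,\theta_\sigma,1)/(4n)$. By \eqref{eq:value} and (F1), $w\in\cK$. On each block $w$ predicts $\mu+\Delta$, where $\Delta$ has the sign of $\sum_t\xi_t$ and $0.49\le4n|\Delta|\le0.51$. By \eqref{eq:block}, each block contributes at least
\[
\frac{0.49}{4\sqrt2}-\frac{0.51^2}{16}-o(1)
\]
to the expected regret. This exceeds $1/20$ for large $T$.
\end{proof}

\section{Conclusion}

With an intercept, diameter-free learning against bounded linear predictors is either impossible or as easy, in its dynamic rate, as tracking a scalar. For path-connected feature sets the crossing number decides which. Several questions remain. We do not have efficient algorithms, and we do not know whether the factor $q^2$ for polynomials can be reduced to $q$. We have also not classified the feature sets of infinite crossing number that neither have an intercept nor are cones.

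\appendix
\section{Omitted Proofs}

For $0<\delta\le1$, fix a set $Y_\delta\subseteq[-1,1]$ of at most $2/\delta$ points such that every point of $[-1,1]$ is within $\delta$ of $Y_\delta$. The outputs of all experts are clipped to $[-1,1]$, which cannot increase their distance from a value in that interval.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
First fix a length $n\le T$ and a budget $V$, and put $A=A_1+A_2V$. We construct a learner with regret $O(A_0+n^{1/3}A^{2/3})$. Let $\gamma$ be the smallest power of two that is at least $\max\{\sqrt{A_0/n},(A/n)^{1/3}\}$. It suffices to obtain regret $O(n\gamma^2)$, which is trivial if $\gamma>1$. So write $\gamma=2^{-j_0}$ with $0\le j_0\le J=\lceil\log_2T\rceil$. Let $\cE_j$ be a smallest $2^{-j}$-cover with budget $V$.

Extend the losses to $\R$ by $\tilde\ell_t(z)=\ell_t(\bar z)+G|z-\bar z|$, where $\bar z$ is $z$ clipped to $[-1,1]$. The extension is convex and $G$-Lipschitz. For each $e\in\cE_{j_0}$, run a learner that predicts $\bar z_t$, where
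\[
z_t=e_t+\sum_{j=j_0+1}^Jh_{j,t}.
\]
Here $h_{j,t}$ is the weighted average output by a copy of Hedge over the pairs $(e',e'')\in\cE_j\times\cE_{j-1}$. A pair proposes $e'_t-e''_t$, clipped to $[-3\cdot2^{-j},3\cdot2^{-j}]$. Every copy receives the linear loss $h\mapsto g_th$, where $g_t$ is a subgradient of $\tilde\ell_t$ at $z_t$. The standard bound for Hedge \citep{cbl} gives copy $j$ regret $O(2^{-j}\sqrt{n(A_0+2^jA)})$.

Given a comparator sequence, let $e^j\in\cE_j$ approximate it. The differences $e^j_t-e^{j-1}_t$ are never clipped, and they sum to $e^J_t-e^{j_0}_t$. By convexity, the learner attached to $e^{j_0}$ has regret against $e^J$ at most the sum of the Hedge regrets. The regret of $e^J$ against the comparator is at most $Gn2^{-J}\le G$. Exponential weights over $\cE_{j_0}$ therefore has regret
\[
O\big(A_0+A/\gamma+\gamma\sqrt{nA_0}+\sqrt{nA\gamma}\big)=O(n\gamma^2),
\]
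since $A_0\le n\gamma^2$ and $A\le n\gamma^3$.

Each base learner of FLH runs exponential weights over these learners, for all $n\le T$ and all $V=i/(A_2T)$ with $1\le i\le T^2$. A learner predicts zero after its $n$ rounds. By Proposition~\ref{prop:flh}, the two aggregations cost $O(\log T)$. Rounding $V_I$ up to the grid costs $O(1)$. If $A_2V_I>T$, the claimed bound is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
For the first part, the adversary walks down the tree and always chooses the label farther from the prediction. The learner pays at least $\eps^2/4$ per round. If $w$ is the predictor at the final leaf, then $w/(1+\delta)$ lies in $\cK$ and is within $2\delta$ of every label.

For the second part, let $r(U)$ be the largest depth of an $(\eps,\delta)$-tree with all leaves in $U\subseteq\R^d$, and let $r(\emptyset)=-1$. Put $U(v,y)=\{u\in U:|u(v)-y|\le\delta\}$. An expert is specified by at most $n$ \emph{corrections} $(t,y')\in[T]\times Y_\delta$. It starts with $U=\R^d$. At a correction it outputs $y'$ and replaces $U$ by $U(v_t,y')$. At other times it outputs a $y\in Y_\delta$ that maximizes $r(U(v_t,y))$.

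Given $w$, let $y'\in Y_\delta$ be within $\delta$ of $w(v_t)$, and place a correction whenever $|y-y'|\ge\eps$. Then $w$ stays in $U$, and every output is within $2\eps$ of $w(v_t)$. Each correction decreases $r(U)$. Indeed, otherwise $U(v_t,y')$ and $U(v_t,y)$ would both contain trees of depth $r(U)$, and these would join into a deeper tree. Hence fewer than $n$ corrections are needed. There are at most $(1+2T/\delta)^n\le(3T/\delta)^n$ experts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eluder}]
Suppose such vectors exist. The space $W=\{(u(v_1),\dots,u(v_{2d})):u\in\R^d\}$ has dimension at most $d$. Put $\lambda=\delta^2/\Lambda^2$, and consider on $W$ the quadratic forms $P_i(z)=\lambda\|z\|_2^2+\sum_{j<i}z_j^2$. The vector $z$ that comes from $u_i$ has $P_i(z)\le4d\delta^2$ and $z_i^2\ge\eps^2$. By the formula for a rank-one update of a determinant,
\[
\frac{\det P_{i+1}}{\det P_i}=1+\max_{z\in W\setminus\{0\}}\frac{z_i^2}{P_i(z)}\ge1+\frac{\eps^2}{4d\delta^2}\ge1+\frac\Lambda\delta .
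\]
But $P_{2d+1}=(1+1/\lambda)P_1$. Hence $(1+\Lambda/\delta)^{2d}\le(1+\Lambda^2/\delta^2)^d$, which is false.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
We first recall the Ramsey lemma for trees. An \emph{embedded subtree} is a complete binary tree formed from nodes of the original, in which the two successors of a node lie below its two different edges. Colour the internal nodes of a tree of depth at least $1+\sum_c(m_c-1)$, where each colour $c$ has a target $m_c\ge1$. Then for some $c$ there is an embedded subtree of colour $c$ with $m_c$ levels. To see this, let $c$ be the colour of the root. If $m_c=1$ we are done. Otherwise apply induction below both edges with $m_c$ reduced by one. Either another colour succeeds, or the root joins two subtrees of colour $c$.

Now take an $(\eps,\eta\eps/4)$-tree with $\eps\le1$. At a node with labels $y<y'$, let $h$ be the power of two with $h\le y'-y<2h$. Colour the node by
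\[
\big(h,\ \lfloor4y/(\eta h)\rfloor,\ \lfloor4y'/(\eta h)\rfloor\big).
\]
For each $h$ there are $O(1/(\eta h))$ possible second entries, and for each of those there are $O(1/\eta)$ possible third entries. Summing over the powers of two in $(\eps/2,2]$ gives at most $C/(\eta^2\eps)$ colours, for an absolute constant $C$.

If the depth is at least $Cm/(\eta^2\eps)$, there is a monochromatic embedded subtree with $m$ levels. Give each of its final edges the predictor of any original leaf below that edge. Let $y<y'$ be the labels at its root. At each node of the subtree, every leaf predictor below the lower edge is within
\[
\eta h/4+\eta\eps/4\le\eta(y'-y)/2
\]
of $y$. The same holds for the upper edge and $y'$. Because there is an intercept, we may replace each leaf predictor $w$ by $(2w-y-y')/(y'-y)$. The result is a $(2,\eta)$-tree of depth $m$, a contradiction.

So there is no $(\eps,\eta\eps/4)$-tree of depth $\lceil Cm/(\eta^2\eps)\rceil$. The second part of Lemma~\ref{lem:tree}, applied with $\eps/2$ in place of $\eps$, gives the claim.
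\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyn}]
Fix features $v_1,\dots,v_n$ and an admissible sequence with variation at most $V$. Write $\|\cdot\|=\|\cdot\|_{[n]}$. To \emph{bin at scale $\gamma$}, start a new bin whenever the variation since the start of the current bin exceeds $\gamma$, and replace each comparator by the first one in its bin. There are at most $1+V/\gamma$ bins, and each comparator moves by at most $\gamma$.

For the first part, bin at scale $\eps$. Specify for each bin its starting time and an expert from a static $\eps$-cover, to be run afresh from that time.

For the second part, let $J\ge1$ be the least integer with $2^{1-J}\le\eps$, so that $J=O(\log T)$. Let $w^0_t=0$. For $1\le j\le J$, let $w^j_t$ be the sequence binned at scale $2^{-j}$. The increment $w^j_t-w^{j-1}_t$ has norm at most $3\cdot2^{-j}$, and it is constant on each of at most $2(1+2^jV)$ intervals.

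On each such interval, divide the increment by $3\cdot2^{-j}$ and use a static cover of accuracy $\rho_j=2^{j-J}/(3J)$. After scaling back, the error is at most $2^{-J}/J$. The sum of the $J$ approximations is within $2^{-J}$ of $w^J_t(v_t)$, and hence within $\eps$ of $w_t(v_t)$. The logarithm of the number of choices is at most
\[
\sum_{j=1}^J2(1+2^jV)\big(H(\rho_j)+\log2T\big)
=O\Big(AJ2^J\log T\sum_{j=1}^J(2^{-j}+V)\Big)
=O\Big(\frac{A(1+V)\log^3T}{\eps}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
It suffices to treat finite $\cX$, with a bound depending only on $k,d,T,\eps$. Indeed, the $N$-tuples of experts form a compact space in the product topology. Approximating a given predictor on a given feature sequence is a closed condition, and finitely many such conditions involve only finitely many features.

So let $\cX$ be finite, and fix an ordering that crosses every halfspace at most $k$ times. Intervals in this proof refer to that ordering. Put $\delta=\eps^2/(16d)$. Fix a feature sequence and a predictor $w$ with $|w(v_t)|\le1$ for all $t$.

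We describe a deterministic procedure that predicts every $w(v_t)$ within $\eps$, using messages from a helper who knows $w$ and the whole sequence. A message consists of a time, one of a constant number of types, and an element of $Y_\delta$ or of $[T+1]$. Each possible list of messages defines an expert, which outputs zero if the list cannot be followed. It is therefore enough to use $O((k+1)d)$ messages. All ties are broken by fixed rules.

\emph{Step 1: cells.} The set $\{x\in\cX:|w(x)|\le1\}$ is the complement of two open halfspaces. So it consists of at most $k+1$ maximal intervals, which we call \emph{runs}. Call the first feature that arrives in a run an \emph{anchor}. The helper announces each anchor and its value to accuracy $\delta$. This value is reused whenever that feature recurs.

The current anchors divide the rest of $\cX$ into intervals, which we call \emph{cells}. A new anchor replaces one cell by two. Each new cell gets a fresh subroutine, which handles the non-anchor features that arrive in the cell until it is replaced. At most $2(k+1)$ subroutines are started.

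A non-anchor feature lies in the run of an existing anchor. That run contains no other anchor, so the anchor borders the feature's cell. Remove from a cell $C$ the runs of its bordering anchors. What remains is a possibly empty interval $Z$, the \emph{hole}. We have $|w|\le1$ on $C\setminus Z$, and the subroutine receives no feature in $Z$.

\emph{Step 2: safe hypotheses.} A subroutine uses up to three \emph{trackers}. A tracker keeps a list of corrections $(v,y)$ and a hypothesis $u$ that is \emph{consistent}, meaning that $|u(v)-y|\le\delta$ for all pairs on the list. It predicts $u(v_t)$, unless $|u(v_t)-w(v_t)|>\eps$. In that case the helper sends a $y\in Y_\delta$ within $\delta$ of $w(v_t)$. The tracker outputs $y$, adds $(v_t,y)$ to its list, and chooses a new hypothesis. Note that $w$ is always consistent.

Call $u$ \emph{safe} if $|u|\le1$ on all features, past and future, that the tracker handles. If all its hypotheses are safe, a tracker needs fewer than $2d$ corrections. Otherwise, the differences between $w$ and the first $2d$ corrected hypotheses, evaluated on the corrected features, would contradict Lemma~\ref{lem:eluder} with $\Lambda=2$ and with $2\delta$ in place of $\delta$.

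\emph{Step 3: choosing safe hypotheses.} The subroutine starts with one tracker for all of $C$. When this tracker needs a hypothesis, it considers all \emph{candidates} $(u,Z')$, where $u$ is consistent, $Z'\subseteq C$ is a possibly empty interval, and $|u|\le1$ on $C\setminus Z'$. The pair $(w,Z)$ is one of them. There are three cases.

\begin{itemize}
\item Some candidate has $Z'=\emptyset$. Its hypothesis is safe.
\item Otherwise, suppose that $T+1$ candidates have pairwise disjoint intervals. The procedure fixes such a family. One of the intervals contains none of the at most $T$ features. The helper names that candidate, whose hypothesis is safe.
\item In the remaining case, some set of at most $T$ points meets every candidate interval. To find it, repeatedly select the leftmost right endpoint of an interval not yet met; the intervals so used are pairwise disjoint. The helper names a selected point $c\in Z$.
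\end{itemize}

In the last case the first tracker stops, and two new trackers take over, one on each side of $c$. All features to the left of $c$ lie to the left of $Z$. So $|w|\le1$ on an initial segment of $\{x\in C:x<c\}$ that contains all of them. The left tracker always chooses a consistent hypothesis for which $|u|\le1$ holds on the longest initial segment. This segment is at least as long as that of $w$, so the hypothesis is safe. The right tracker does the same with final segments.

Each subroutine uses at most $6d$ corrections and at most $2d$ naming messages. The total number of messages is at most $(k+1)(1+16d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
Choose a finite $S\subseteq\cX$ such that every ordering of $S$ crosses some halfspace more than $2N$ times. Any two distinct points of a path-connected subset of $\R^d$ are joined within it by an arc, that is, an injective path. Attach the points of $S$ one at a time by arcs, stopping each arc when it first meets the part already built. This gives a finite tree embedded in $\cX$, with $S$ among its vertices.

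Take a closed walk that traverses each edge exactly twice, and order $S$ by first visits. This ordering crosses some halfspace $\{w>b\}$ more than $2N$ times. Increase $b$ slightly, so that no vertex has $w=b$ and no point of $S$ changes side. By the intercept, $w-b$ is a predictor.

For each crossing, take the piece of the walk between the two first visits. Follow it from its positive end until $w-b$ first vanishes. The point reached is an exit point of $w-b$. It is not a vertex, so the walk visits it only twice. Different pieces overlap in time only at their ends, so there are more than $N$ distinct exit points.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exit}]
Fix a depth $m$, assume without loss of generality that $\eta\le1$, and put $\kappa=\eta/(2m)$.

\emph{Step 1: selecting points.} We claim that every sufficiently large finite subset of $\R^d$ contains points $a_1,\dots,a_m$ for which there are affine functions $u_1,\dots,u_m$ with
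\begin{equation}\label{eq:triangular}
u_i(a_i)=1,\qquad |u_l(a_i)|\le\kappa\quad\text{for } l>i .
\end{equation}
A set of diameter $D>0$ can be split into at most $K=K(d,\kappa)$ parts of diameter at most $\kappa D/2$. Let $P$ be a largest part and let $p\in P$. Choose a point $a_m$ of the set with $\|a_m-p\|_2\ge D/2$, and put
\[
u_m(x)=\langle x-p,\,a_m-p\rangle/\|a_m-p\|_2^2 .
\]
Then $u_m(a_m)=1$ and $|u_m|\le\kappa$ on $P$. Now choose $a_{m-1},\dots,a_1$ recursively inside $P$. This works whenever the set has more than $K^m$ points.

Apply the claim to the exit points of a predictor $w_*$ that has more than $K^m$ of them. By the intercept, the functions $u_i$ are predictors on $\cX$.

\emph{Step 2: building the tree.} Let $\pi_i$ be the path that makes $a_i$ an exit point. Shorten it so that, along it, every $u_l$ stays within $\kappa$ of $u_l(a_i)$. Choose $b$ larger than $\sum_l|u_l|$ at every point of every $\pi_i$. Then choose $\lambda$ so that $\lambda w_*>2b$ at the far end of every $\pi_i$. To the leaf $\sigma\in\{\pm1\}^m$ assign
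\[
w_\sigma=\lambda w_*-b+\sum_{l=1}^m\sigma_lu_l .
\]
Consider the node $(\sigma_1,\dots,\sigma_{i-1})$. The function $\lambda w_*-b+\sum_{l<i}\sigma_lu_l$ is negative at $a_i$ and positive at the far end of $\pi_i$. Assign to the node a point $v$ of $\pi_i$ where this function vanishes. For every leaf below the node, \eqref{eq:triangular} gives
\[
|w_\sigma(v)-\sigma_i|\le|u_i(v)-1|+\sum_{l>i}|u_l(v)|\le2m\kappa=\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
If there are $(1,1/8)$-trees of every depth, Lemma~\ref{lem:tree} gives (a), which rules out (b). Suppose instead that there is none of depth $m$. Fix $\eps\in(0,1]$ and put
\[
n_0=1,\qquad n_r=2dm(1+n_{r-1}),\qquad\delta_r=\frac{\eps^2}{30d\cdot20^r}.
\]
We show by induction on $r$ that no $(\eps,\delta_r)$-tree of depth $n_r$ has all its leaves in a linear subspace of dimension $r$. For $r=d$, Lemma~\ref{lem:tree} then gives $H(2\eps)\le n_d\log(3T/\delta_d)$. Since $n_d\le(4dm)^d$ does not depend on $\eps$, case (b) follows from Lemmas~\ref{lem:dyn} and~\ref{lem:chain}.

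The case $r=0$ holds because $2\delta_0<\eps$. For $r\ge1$, suppose that such a tree exists with leaves in $W$. For a node $\tau$, let $U_\tau$ be the set of $w\in W$ that are within $\delta_r$ of all labels on the path to $\tau$. These sets are nonempty and shrink along paths. Call a feature $v$ \emph{stable} at $\tau$ if
\[
|w'(v)-w(v)|\le|w(v)|/8\qquad\text{for all } w,w'\in U_\tau .
\]
Stability passes to descendants.

\emph{Claim 1. For any $v$, and any node $\tau$ of height at least $n_{r-1}$, the feature $v$ is stable at some node $n_{r-1}$ levels below $\tau$.}

Otherwise each such node has a pair $w,w'$ that violates stability. Put $\lambda=w(v)/(w(v)-w'(v))$, so that $|\lambda|<8$. The predictor $w+\lambda(w'-w)$ vanishes at $v$, and it is within $17\delta_r\le\delta_{r-1}$ of the labels on the path. These predictors form the leaves of an $(\eps,\delta_{r-1})$-tree of depth $n_{r-1}$ in $\{u\in W:u(v)=0\}$. This subspace has dimension $r-1$, because $w(v)\ne w'(v)$. This contradicts the induction hypothesis.

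\emph{Claim 2. Let $\tau$ have height at least $h=2d(1+n_{r-1})$. There are nodes $\tau_0,\tau_1$ at most $h$ levels below $\tau$, a feature $v\in\cX$ and a sign $s$, such that $|u(v)|\le1/8$ on $U_{\tau_0}$ and $|u(v)-s|\le1/8$ on $U_{\tau_1}$.}

Follow any $2d$ edges from $\tau$, through features $v_1,\dots,v_{2d}$, to a node $\tau_0$. Pick $w\in U_{\tau_0}$. For each $i$, leave this path by the other edge at $v_i$. Then apply Claim 1 repeatedly, $2d$ times, to reach a node $\nu_i$ at which all of $v_1,\dots,v_{2d}$ are stable. Pick $w_i\in U_{\nu_i}$.

The differences $u_i=w_i-w$ satisfy $|u_i(v_j)|\le2\delta_r$ for $j<i$, and $|u_i(v_i)|\ge\eps/2$. Since $2\delta_r\le(\eps/2)^2/(4d\cdot18)$, Lemma~\ref{lem:eluder} gives $i,j$ with $|u_i(v_j)|>18$. Every $u\in U_{\tau_0}$ has $|u(v_j)|\le2$, so $|w_i(v_j)|>16$. Take $\tau_1=\nu_i$, let $s$ be the sign of $w_i(v_j)$, and put $v=v_j/|w_i(v_j)|$. This feature lies in the cone. The bound on $U_{\tau_0}$ is immediate, and the bound on $U_{\tau_1}$ follows from stability.

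Apply Claim 2 at the root, then at the two nodes it provides, and so on for $m$ levels. This is possible because $n_r=mh$. It produces a $(1,1/8)$-tree of depth $m$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
In both cases $H(\eps)=O_\cX(\log(2T/\eps))$.

A least squares solution $w$ satisfies $\sum_tw(v_t)^2\le\sum_ty_t^2\le T$, so $w/\sqrt T\in\cK$. Multiply the experts of a $T^{-3/2}$-cover by $\sqrt T$ and clip them. One of them is within $1/T$ of the clipped values of $w$, and clipping does not increase the loss of $w$. Exponential weights then has regret at most $8H(T^{-3/2})+4$.

Next, $Q_T$ is the squared length of the projection of $(\xi_t)_t$ onto the space $\{(w(v_t))_t:w\in\R^d\}$. Thus $\sqrt{Q_T}=\sum_t\xi_tw(v_t)$ for some $w$ with $\sum_tw(v_t)^2\le1$. Some expert $e$ in a $(1/T)$-cover then satisfies $\sum_te_t^2\le4$ and $\sum_t\xi_te_t\ge\sqrt{Q_T}-1$. For a fixed expert, $e_t$ is predictable, so $\exp(\lambda\sum_{s\le t}\xi_se_s-\frac{\lambda^2}2\sum_{s\le t}e_s^2)$ is a supermartingale. Taking $\lambda=x/4$ gives
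\[
\Pr\Big(\sum_t\xi_te_t\ge x,\ \sum_te_t^2\le4\Big)\le\exp(-x^2/8).
\]
By a union bound, $\sqrt{Q_T}\le1+\sqrt{8(H(1/T)+\log(1/p))}$ with probability at least $1-p$.

In case (a) of Theorem~\ref{thm:main}, the proof of that theorem shows that a $(2,\eta)$-tree of depth $T$ exists. Walk down it according to the signs $\xi_t$. The predictor at the final leaf is within $\eta$ of every sign, so $Q_T\ge T-\eta^2T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:krr}]
Use the features $v_t=(1,s_t)$ with $s_t=M^{t-T}$, where $M>1$.

KAWV predicts $\hat y_t=w(v_t)$ for the minimizer of $\sum_{i<t}(w(v_i)-y_i)^2+w(v_t)^2+a\|w\|_2^2$. Take all labels equal to $1$. Comparing with the function $1-s/s_t$ gives $\hat y_t^2\le T/M^2+a(1+s_t^{-2})$. The constant predictor $1$ has penalized loss $a$. So the penalized regret tends to $T$ as $a\to0$ and then $M\to\infty$.

For clipped KRR, take $y_t=(-1)^t\eta$ with $0<\eta<1$. For $t\ge3$, the ridge fit to the first $t-1$ points tends to the least squares line as $a\to0$. Divide all inputs by $s_{t-1}$. As $M\to\infty$, the design tends to $(0,\dots,0,1)$. The line therefore converges, and its slope tends to $y_{t-1}$ minus the mean of $y_1,\dots,y_{t-2}$. This number has absolute value at least $\eta$. The line is evaluated at $M$, so the clipped prediction is $\pm1$ for large $M$. The regret against the zero predictor is then at least $(T-2)(1-\eta)^2-T\eta^2$. Let $\eta\to0$.
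\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:example}]
For a predictor $w=(b,c',c)$, call a node $i$ \emph{exceptional} if
\[
|w(x_i)|\le2\qquad\text{and}\qquad|w(x_i)-b-cj_i|>1/4 .
\]
We first show that there are at most $58$ exceptional nodes. We use throughout that $M_i\le M_l^{0.1}$ for $i<l$.

If $c=0$, two exceptional nodes $i<l$ would give $|c'|(M_l-M_i)\le4<16|c'|M_i$, which is impossible. So let $c\ne0$, and put $\theta=c'/c$ and $z_i=M_i(\theta-\theta_i)$. By \eqref{eq:value}, an exceptional node has $|cz_i|>1/4$. For exceptional $i<l$ we have $|j_l+z_l-j_i-z_i|\le4/|c|<16|z_i|$, and hence
\begin{equation}\label{eq:pair}
|j_l-j_i+z_l|\le17|z_i| .
\end{equation}
The numbers $\theta_\sigma$ form a compact set. Choose $\sigma$ to minimize $\rho=|\theta-\theta_\sigma|$, and divide the exceptional nodes into three classes.

\emph{Class 1: $|\theta_\sigma-\theta_i|\le\rho$.} Here $\rho M_i\le|z_i|\le2\rho M_i$. For $i<l$ in this class we get $|z_l|\ge\frac12M_l^{0.9}|z_i|\ge34|z_i|$. Then \eqref{eq:pair} gives $\frac12|z_l|\le j_l-j_i\le\frac32|z_l|$. As $z_l\ne0$ and depths are integers, $\frac23\le|z_l|\le2j_l$. A third member $l'>l$ would satisfy both $|z_{l'}|\le2j_{l'}$ and $|z_{l'}|\ge\frac13M_{l'}^{0.9}$, which is impossible. So this class has at most two members.

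Outside Class 1, $|\theta-\theta_i|$ is within a factor of two of $|\theta_\sigma-\theta_i|$. This follows from the triangle inequality, since $\rho$ is at most each of them.

\emph{Class 2: the remaining nodes off $\sigma$.} By (F2), $\frac14M_i^{0.9}\le|z_i|\le M_i$. Two members $i<l$ would have $|z_l|>17|z_i|+j_l$, contradicting \eqref{eq:pair}. So this class has at most one member.

\emph{Class 3: the remaining nodes on $\sigma$.} By (F1), $|z_i|\le3$, so \eqref{eq:pair} gives $j_l-j_i\le54$. These nodes have distinct depths, so there are at most $55$ of them.

Now take a $(2,1/8)$-tree of depth $m$, and a leaf with predictor $w$. The features on its path are distinct, because a repeated feature could not have both labels realized below it. Every non-exceptional feature $x_i$ on the path has $b+cj_i$ within $3/8$ of its label. Two such features $x_i,x_l$ therefore satisfy $|c|\,|j_i-j_l|\le3/4$ if their labels agree, and $|c|\,|j_i-j_l|\ge5/4$ if their labels differ.

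For each label, call the first non-exceptional feature with that label a \emph{reference}. Record the position, label and kind of each exceptional feature and each reference. This record has at most $60$ entries, and it determines the leaf. Indeed, walking down from the root, an unrecorded feature $x_i$ has the label of the earlier reference $x_l$ that minimizes $|j_i-j_l|$. Hence $2^m\le(4m+1)^{60}$, which bounds $m$.
\end{proof}

\end{document}
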